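# The Price of the Graph in Multi-armed Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the graph bandit problem, an agent collects stochastic rewards while walking on a graph with $n$ nodes and diameter $D$. Zhang, Johansson and Li bounded its regret by a classical bandit term plus a travel term $Dn\log T$. We determine how small such a travel term can be made when the walker is compared, instance by instance, with an arbitrary unconstrained bandit algorithm. If the walker may lose a factor of two, the best possible term on the worst graph is $\Theta(Dn\log T)$. If it may lose no factor, the best possible term is $\Theta(\sqrt{Dn\log T}\,(nT)^{1/4})$, so the additive price of the graph is polynomial in the horizon. We find the whole trade-off between these cases once $T$ exceeds a polynomial in $n$. For long horizons we also find it graph by graph, apart from some nearly complete graphs. Finally, two Bernoulli instances already force an additive price of $\Omega(D^{2/3}T^{1/6})$ on every non-complete graph.

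## I. Introduction

A classical multi-armed bandit (MAB) algorithm may pull any arm at any time. A robot that samples locations cannot, since it must pass through other locations to reach the one it wants. Zhang, Johansson and Li [1] model this by placing the arms on a known graph. Their algorithm G-UCB walks to the most promising node and stays until its sample count there has doubled. Its regret is

$$O\big(\sqrt{nT\log T}+Dn\log T\big).$$

They call the second term the cost of destination switch.

The lower bound in [1] comes from the complete graph and addresses only the first term. The order of the worst-case regret cannot reveal the second term at long horizons, where the first dominates. We therefore ask a finer question. *Given any MAB algorithm, how closely can a walker match its regret on every instance?* The answer tells us what the graph can cost under any prior and any structural assumption on the rewards.

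*Contributions.* Suppose the walker is allowed $1+\epsilon$ times the regret of the MAB algorithm, plus an additive term. On the worst graph with $n$ nodes and diameter $D$, and for $T\ge Cn^8$, we show that the best additive term has order

$$\min\Big\{\frac{Dn\log T}{\epsilon},\ \sqrt{Dn\log T}\,(nT)^{1/4}\Big\},\qquad 0\le\epsilon\le1 .$$

The main result is the lower bound (Theorem 1). At $\epsilon=1$, it shows that none of the factors $D$, $n$ and $\log T$ can be reduced in this comparison. At $\epsilon=0$, it rules out any polylogarithmic additive term. Theorem 2 gives matching upper bounds and identifies the quantity that replaces $Dn$ on a given graph. Theorem 3 shows that a polynomial price also occurs with Bernoulli rewards.

### A. Related work

**Graph bandits.** The model of [1] is a special case of learning in deterministic Markov decision processes [2]. It has been extended to several agents [3] and to changing graphs [4]. To our knowledge, no earlier work gives a lower bound on the instance-wise price studied here.

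**Switching costs.** With stochastic rewards, switching costs do not change the optimal coefficient of $\log T$ on a fixed instance [5], [6]. For a fixed number of arms, $O(\log\log T)$ switches suffice for nearly minimax regret [7], [8]. These results concern leading terms, whereas we bound the difference between two regrets. Polynomial penalties are known for adversarial rewards [9], [10]. Our rewards are i.i.d.

**Techniques.** The upper bound combines the per-arm queues of Joulani, György and Szepesvári [11] with the geometric epochs of UCB2 [12] and G-UCB. The lower bound uses Shamir's secret sharing [13]. Theorem 3 uses Feldman's two-point bandit [14], and its scaling resembles that of inaction bands in models of hysteresis [15].

*Notation:* Logarithms are natural. The constants $c,C>0$ and those in $O,\Omega,\Theta$ are absolute, while $O_G$ may depend on the graph. Vectors are compared coordinatewise.

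## II. Problem Formulation

Let $G$ be a connected undirected graph with node set $S$, $|S|=n$, and diameter $D$. An *instance* $\nu$ assigns each node a reward distribution on $[0,1]$, with mean $\mu_s$ and gap $\Delta_s=\max_v\mu_v-\mu_s$. At each time $t=1,\dots,T$, the agent chooses a node $s_t$ and observes an independent reward from it.

A *free algorithm* may choose any node. A *graph algorithm* starts at a fixed node $s_0$ and must choose $s_{t-1}$ or one of its neighbors. Both know $G$ and $T$ and may randomize. The regret is $R(\mathcal A,\nu)=\mathbb E\sum_{t=1}^T\Delta_{s_t}$.

For $\epsilon\in[0,1]$, the *price of the graph* is

$$\Pi_G(T,\epsilon)=\sup_{\mathcal A\text{ free}}\ \inf_{\mathcal B\text{ graph}}\ \sup_\nu\ \big[R(\mathcal B,\nu)-(1+\epsilon)R(\mathcal A,\nu)\big].$$

It is nonnegative, as instances with equal means show. Since $\mathcal B$ may depend arbitrarily on $\mathcal A$, a lower bound is not restricted to black-box conversions.

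For $U\subseteq S$ and $u,v\in U$, let $d_U(u,v)$ be the least number of nodes outside $U$ on a path from $u$ to $v$. Define

$$M(U)=\max\Big\{\sum_j d_U(u_j,v_j):\ \{u_j,v_j\}\text{ are disjoint pairs in }U\Big\}.$$

One should think of $U$ as the nearly optimal nodes, through which travel is almost free. Finally, set

$$\psi(M,m)=\min\Big\{\frac{M\log T}{\epsilon},\ \sqrt{M\log T}\,(mT)^{1/4}\Big\},\qquad \Psi_G=\max_{U\subseteq S}\psi(M(U),|U|).$$

The first entry of the minimum is omitted when $\epsilon=0$.

## III. Replaying a Bandit Algorithm on a Graph

The following scheme collects rewards in blocks and passes them to a free algorithm on request.

**Algorithm 1: Replay$(\mathcal A,\delta)$, for $0<\delta\le1$.**

1. Start a simulated copy of $\mathcal A$, and create an empty queue for each node.
2. Let $s$ be the node that the copy requests.
3. If the queue of $s$ is empty, *refill* it. Walk to $s$ along a shortest path, discarding the rewards of intermediate nodes. Then collect and queue $\lceil\delta k+1/\delta\rceil$ rewards at $s$, where $k$ is the total number queued there so far.
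4. Pass the oldest queued reward of $s$ to the copy and return to step 2. Stop as soon as $T$ real steps have been used.

**Lemma 1.** Let $T\ge3$. Replay can be coupled with a full run of $\mathcal A$, having visit counts $N_s$, so that it queues at most $(1+\delta)N_s+1/\delta$ rewards at $s$. Its number of refills at $s$ satisfies

$$r_s\le1+\frac2\delta\log(1+\delta^2N_s)\le\frac{4\log T}{\delta}.\tag{1}$$

Consequently,

$$R(\mathrm{Replay}(\mathcal A,\delta),\nu)\le(1+\delta)R(\mathcal A,\nu)+\frac{4Dn\log T}{\delta}.\tag{2}$$

*Proof.* Draw the rewards to be queued at each node in advance. The copy then performs a prefix of the run of $\mathcal A$ on these rewards. At any refill of $s$ we have $k\le N_s-1$, which gives the first claim.

Each refill multiplies $k+\delta^{-2}$ by at least $1+\delta$, and $\log(1+\delta)\ge\delta/2$. This gives (1). Each trip has at most $D-1$ intermediate nodes, so summing the gaps gives (2). ∎

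We also use the MOSS algorithm of Audibert and Bubeck [16]. On any $m$ arms with rewards in $[0,1]$, its regret is at most $49\sqrt{mT}$.

## IV. Main Theorems

**Theorem 1 (Lower bound).** Let $T\ge Cn^8$ and $\epsilon\in[0,1]$. For every $U\subseteq S$ with $|U|\ge4$,

$$\Pi_G(T,\epsilon)\ge c\,\psi(M(U),|U|).$$

*Proof Sketch:* Nodes outside $U$ pay nothing. We split $U$ into distant pairs, of total distance $\Lambda=\Theta(M(U))$, and $m=\Theta(|U|)$ candidates for the best node. The best node is revealed once the agent has met a sequence of sampling quotas at the pairs. The quotas grow by a factor $1+\delta$ per round. Whether a pair is needed in a round is revealed only when its turn comes, and the last round is unknown.

A free agent meets the quotas exactly, with regret of order $\rho$. A walker has three alternatives:

- Crossing each needed pair costs order $\Lambda$ in each of about $\delta^{-1}\log T$ rounds.
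- Sampling ahead wastes order $\delta\rho$ in the last round.
- Searching the candidates directly is unprofitable if $\rho\le c\sqrt{mT}$.

We choose $\delta\rho=\Theta(\delta^{-1}\Lambda\log T)$, with $\delta$ large enough that this loss exceeds the allowance of order $\epsilon\rho$. Appendix A has the full proof. ∎

**Theorem 2 (Upper bounds).** Let $\epsilon\in[0,1]$.

(i) For $T\ge3$, we have $\Pi_G(T,\epsilon)\le C\,(\psi(Dn,n)+Dn\log T)$.

(ii) If $G$ is not complete and $T\ge T_0(G)$, then $\Pi_G(T,\epsilon)\le C\,\Psi_G$.

The proof is in Appendix B.

**Corollary 1.** The following hold uniformly in $\epsilon\in[0,1]$.

(a) Let $n\ge8$, $2\le D\le n-1$ and $T\ge Cn^8$. The largest price among graphs with $n$ nodes and diameter $D$ is $\Theta(\psi(Dn,n))$.

(b) Suppose $G$ has a disconnected induced subgraph on at least four nodes. Then $\Pi_G(T,\epsilon)=\Theta(\Psi_G)$ for $T\ge T_0(G)$.

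The hypothesis of (b) holds whenever some node has three non-neighbors.

*Proof.* (a) In this range $Dn\log T\le\psi(Dn,n)$, so Theorem 2(i) gives the upper bound. For the lower bound, take a path on $D-1$ nodes. Attach the remaining nodes as leaves, split evenly between its ends. Obtain $U$ by deleting $\lfloor D/2\rfloor$ central nodes of the path. Then $|U|\ge n/2$, and pairing the two sides gives $M(U)\ge(|U|/2-1)\lfloor D/2\rfloor\ge Dn/24$.

(b) Only sets with $|U|\le3$ are not covered by Theorem 1, and these have $M(U)\le D-1$. Any four nodes containing a diametral pair have $M\ge D-3$. Together with the hypothesis, this gives a set $U'$ with $|U'|\ge4$ and $M(U')\ge\max\{1,D-3\}\ge(D-1)/3$. Thus the small sets change $\Psi_G$ by at most a factor of three. ∎

**Remark 1 (Comparison with G-UCB).** By (2), Replay(MOSS, 1) has regret $O(\sqrt{nT}+Dn\log T)$. More generally, doubling carries every MAB guarantee to the graph, at the cost of a factor of two and the travel term of [1]. Corollary 1(a) shows that no method does this with a smaller travel term. It does not assert that the minimax regret over all instances contains such a term. The free algorithm that is hard to match is tailored to a prior.

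**Remark 2 (Bayes regret).** The proof of Theorem 1 uses a finitely supported prior, and Theorem 2 can be averaged over any prior. Hence Corollary 1 also gives the largest amount by which the optimal Bayes regret on $G$ can exceed $1+\epsilon$ times the optimal free Bayes regret.

The instances in Theorem 1 carry information in the low-order digits of the rewards. A polynomial price does not require this.

**Theorem 3 (Bernoulli rewards).** Let $D\ge2$ and $T\ge CD^2$. There are two Bernoulli instances $\nu_+,\nu_-$ such that

$$\inf_{\mathcal B\text{ graph}}\max_\pm R(\mathcal B,\nu_\pm)\ \ge\ \inf_{\mathcal A\text{ free}}\max_\pm R(\mathcal A,\nu_\pm)+c\,D^{2/3}T^{1/6}.$$

The proof is in Appendix C.

## V. Examples

The experiments in [1] use lines, circles, grids, trees and stars. Each family below has a set $U$ with $|U|=\Omega(n)$ and $M(U)=\Omega(Dn)$. Theorems 1 and 2(i) give the following orders for large $n$ and $T\ge Cn^8$.

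| Graph | Nodes outside $U$ | $\Pi_G(T,1)/\log T$ | $\Pi_G(T,0)/(T^{1/4}\sqrt{\log T})$ |
|---|---|---|---|
| Line | middle third | $n^2$ | $n^{5/4}$ |
| Circle | two opposite quarters | $n^2$ | $n^{5/4}$ |
| Square grid | middle third of the columns | $n^{3/2}$ | $n$ |
| Complete binary tree | internal nodes | $n\log n$ | $n^{3/4}\sqrt{\log n}$ |
| Star | center | $n$ | $n^{3/4}$ |

On other graphs, $Dn$ is too large. For a clique with one pendant path, every $U$ has $M(U)\le D^2$. At long horizons, Theorem 2(ii) then gives $\Pi_G(T,1)=O(D^2\log T)$, however large the clique is.

## VI. Conclusion and Future Work

Geometric sampling blocks are an optimal way, up to constants, to carry bandit guarantees to a graph. Matching an arbitrary free algorithm with no multiplicative loss costs order $T^{1/4}\sqrt{\log T}$. For Bernoulli rewards, our bounds place the exponent between $1/6$ and $1/4$, and its value remains open. We have not optimized the condition $T\ge Cn^8$ or the absolute constants, which are large.

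## References

[1] T. Zhang, K. Johansson, N. Li, "Multi-armed bandit learning on a graph," arXiv:2209.09419.

[2] R. Ortner, "Online regret bounds for Markov decision processes with deterministic transitions," *Theoret. Comput. Sci.*, 2010.

[3] P. Paschalidis, R. Zhang, N. Li, "Cooperative multi-agent graph bandits: UCB algorithm and regret analysis," arXiv:2401.10383.

[4] S. Chakraborty, A. K. Rege, C. Monteleoni, L. Chen, "Learning from local walks on dynamic graphs with bandit feedback," arXiv:2607.10571.

[5] R. Agrawal, M. Hegde, D. Teneketzis, "Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost," *IEEE Trans. Automat. Control*, 1988.

[6] V. Boone, O.-A. Maillard, "The regret lower bound for communicating Markov decision processes," arXiv:2501.13013.

[7] N. Cesa-Bianchi, O. Dekel, O. Shamir, "Online learning with switching costs and other adaptive adversaries," NIPS, 2013.

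[8] D. Simchi-Levi, Y. Xu, "Phase transitions in bandits with switching constraints," arXiv:1905.10825.

[9] O. Dekel, J. Ding, T. Koren, Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," STOC, 2014.

[10] T. Koren, R. Livni, Y. Mansour, "Multi-armed bandits with metric movement costs," NIPS, 2017.

[11] P. Joulani, A. György, C. Szepesvári, "Online learning under delayed feedback," ICML, 2013.

[12] P. Auer, N. Cesa-Bianchi, P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, 2002.

[13] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[14] D. Feldman, "Contributions to the 'two-armed bandit' problem," *Ann. Math. Statist.*, 1962.

[15] A. Dixit, "Analytical approximations in models of hysteresis," *Rev. Econ. Stud.*, 1991.

[16] J.-Y. Audibert, S. Bubeck, "Minimax policies for adversarial and stochastic bandits," COLT, 2009.

## Appendix A: Proof of Theorem 1

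### A. Delivering messages through i.i.d. rewards

A *disclosure problem* consists of a random parameter $\omega$ in a finite set, Bernoulli means $\mu_s(\omega)$, and a message $f(\omega,\mathbf x)$ for each count vector $\mathbf x$ with $1\le\sum_sx_s\le T$. We require that $f(\omega,\mathbf x)$ determine $f(\omega,\mathbf x')$ for all $\mathbf x'\le\mathbf x$. After step $t$, the agent sees its Bernoulli reward and $f(\omega,\mathbf N(t))$, where $\mathbf N(t)$ is its vector of visit counts.

**Lemma 2.** Suppose that, in a disclosure problem, some free algorithm has regret at most $R_1$ and every graph algorithm has regret at least $R_2$, both averaged over $\omega$. Then $\Pi_G(T,\epsilon)\ge R_2-(1+\epsilon)R_1$.

*Proof.* Encode the messages in $\mathbb F_q$ for a large prime $q$. Given $\omega$, and independently for each $\mathbf x$, draw polynomials $\phi_{\mathbf x,s}$ of degree less than $x_s$, one for each $s$ with $x_s\ge1$. Draw them uniformly subject to

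$$\sum_s\phi_{\mathbf x,s}(0)=f(\omega,\mathbf x).$$

A *tag* at $s$ is the tuple $(z,(\phi_{\mathbf x,s}(z))_{\mathbf x})$, where $z$ is a fresh uniform element of $\mathbb F_q\setminus\{0\}$. Encode tags injectively in $[0,1]$ and fix $0<\eta<1/2$. Let the reward at $s$ be

$$(1-\eta)\cdot\text{bit}+\eta\cdot\text{tag},$$

where the bit is an independent Bernoulli$(\mu_s(\omega))$ variable. Each choice of $\omega$ and the polynomials defines an ordinary instance. A reward determines both its bit and its tag, and each gap is within $2\eta$ of the corresponding Bernoulli gap.

A free agent recovers $f(\omega,\mathbf N(t))$ by interpolation, unless two evaluation points coincide. It can therefore achieve average regret at most $R_1+2\eta T+T^3/(q-1)$.

Conversely, fix a count vector $\mathbf y$ and consider the first $y_s$ tags at each node $s$. If $\mathbf x\not\le\mathbf y$, choose $s$ with $y_s<x_s$. The values of $\phi_{\mathbf x,s}$ at fewer than $x_s$ distinct nonzero points are uniform and independent of its constant term. The other polynomials indexed by $\mathbf x$ are jointly uniform. So the $\mathbf x$-components of the tags have a law that does not depend on $\omega$. It follows that the joint law of all these tags, with the polynomials averaged out, depends on $\omega$ only through $f(\omega,\mathbf y)$.

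An agent in the disclosure problem can thus draw each new tag from its conditional law given the earlier tags. These conditional probabilities multiply to the joint law, so the agent can simulate any graph algorithm exactly. Every graph algorithm therefore has average regret at least $R_2-2\eta T$ on the constructed instances.

A supremum over instances is at least an average. Let $\eta\to0$ and $q\to\infty$. ∎

### B. The construction

Assume $M(U)\ge1$. From a family of pairs attaining $M(U)$, discard those of weight zero and keep at most the $\lfloor|U|/4\rfloor$ heaviest. Call these $(u_j,v_j)$, and put $d_j=d_U(u_j,v_j)$ and $\Lambda=\sum_jd_j$. Let $Z$ be the set of remaining nodes of $U$, and let $m=|Z|$. Then

$$M(U)/3\le\Lambda\le n^2,\qquad m-1\ge|U|/4 .$$

Set $K=10^8$, $p=1/129$, and

$$\delta=\max\Big\{64\epsilon,\ \frac{\sqrt{K\Lambda\log T}}{((m-1)T)^{1/4}}\Big\},\qquad I=\Big\lfloor\frac{\log T}{400\delta}\Big\rfloor,$$

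$$B=p\Lambda I,\qquad \rho=B/\delta,\qquad \Delta=K\rho/T,$$

$$k_0=\lceil T^{0.99}/\Lambda\rceil,\qquad k_i=\lceil(1+\delta)k_{i-1}\rceil,\qquad g_i=\frac{\rho}{\Lambda k_{i-1}}\quad(1\le i\le I).$$

For $T\ge Cn^8$ with $C$ large, these parameters have four properties.

**(P1)** $\delta\le64$ and $B\ge\max\{64,\ c\,\psi(M(U),|U|)\}$. The second entry defining $\delta$ is at most $\sqrt{K\log T}\,T^{-1/8}$. Hence $I\ge\log T/(800\delta)$, which gives the bounds on $B$.

**(P2)** $1+\delta\le k_i/k_{i-1}\le1+2\delta\le129$. Indeed, $\delta\ge T^{-9/32}$ and $k_0\ge T^{0.74}$, so $\delta k_0\ge1$.

**(P3)** $\Delta^2\le(m-1)/T$ and $\Delta\le g_i\le1/4$. The first claim and $g_i\le1/4$ follow from $\rho\le\Lambda\log T/\delta^2\le\sqrt{(m-1)T}/K$. The bound $g_i\ge\Delta$ follows from $\Lambda k_I\le2T^{0.99}e^{2\delta I}\le2T^{0.995}\le T/K$.

**(P4)** $\delta Tg_1^2\le10^{-9}$. We have $B^2=\delta\rho\,p\Lambda I\le\rho\Lambda\log T$, so

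$$\delta Tg_1^2\le B\rho\,T^{-0.98}\le\rho^{3/2}\sqrt{\Lambda\log T}\,T^{-0.98}\le T^{31/32-0.98}\sqrt{\log T}.$$

**The prior.** The parameter $\omega=(\theta,H,\xi)$ has independent components. The best node $\theta$ is uniform on $Z$, the last round $H$ is uniform on $\{1,\dots,I\}$, and the coins $\xi_{ij}$ are i.i.d. Bernoulli$(p)$. The means are

$$\mu_s=\begin{cases}0,&s\notin U,\\ 1/2,&s\in U\setminus Z,\\ 1/2+g_H-\Delta,&s\in Z\setminus\{\theta\},\\ 1/2+g_H,&s=\theta.\end{cases}$$

**The messages.** Order the *tasks* $(i,j)$, $i\le H$, lexicographically. Task $(i,j)$ is *done* if $\xi_{ij}=0$, or if $u_j$ and $v_j$ have each been visited at least $d_jk_i$ times. If some task is not done, the message lists the coins up to and including the first such task. Otherwise the message is $\omega$. This defines a disclosure problem.

Let $\tau\ge0$ be the first time at which all tasks are done, with $\tau=\infty$ if this does not happen by time $T$.

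### C. The free agent

After one arbitrary step, the free agent always samples a node that is below its quota in the first undone task. Once it learns $\theta$, it stays there. Define

$$Q_j=\max_{i\le H}\xi_{ij}d_jk_i,\qquad F=2g_H\sum_jQ_j .$$

The agent's regret is at most $F+1$. We have both $Q_j\le d_jk_H$ and $Q_j\le d_j(k_{H-1}+\xi_{Hj}k_H)$. Thus (P2) gives

$$F\le258\rho,\qquad \mathbb EF\le4\rho.\tag{3}$$

### D. Direct search

Now fix a graph algorithm. For $a\in Z$, let $N_a$ count its visits to $a$ up to time $\tau\wedge T$. Put $N^-=\sum_{a\in Z\setminus\{\theta\}}N_a$.

**Lemma 3.** For every $y>0$,

$$\Pr(N_\theta\ge y)\le\Big(\frac{61}T+\frac3y\Big)\mathbb EN^- .$$

*Proof.* Condition on $(H,\xi)$. Stop the experiment at $\tau\wedge T$ and withhold the announcement of $\omega$. This does not affect the counts, and the remaining messages do not depend on $\theta$. Let $P_a$ be the law of this history when $\theta=a$.

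Fix distinct $a,b\in Z$. Let $\ell_t$ be the log-likelihood ratio of $P_a$ to $P_b$ at time $t$. Let $\sigma$ be the first time that $\ell_t\ge1$, capped at $\tau\wedge T$. Let $N_a'$ count visits to $a$ up to time $\sigma$.

The event $\{t\le\sigma,\ s_t=a\}$ is determined before reward $t$ is drawn, and it implies $\ell_{t-1}<1$. Summing over $t$ gives

$$E_aN_a'\le e\,E_bN_a .$$

The two laws differ only at $a$ and $b$. There the means lie in $[1/2,3/4]$ and differ by $\Delta$, so each visit contributes relative entropy at most $6\Delta^2$. By the chain rule,

$$E_a\ell_\sigma\le6\Delta^2E_a(N_a'+N_b).$$

The function $x-1+e^{-x}$ is nonnegative, and it is at least $1/e$ for $x\ge1$. Since $E_ae^{-\ell_\sigma}=1$, we obtain $P_a(\ell_\sigma\ge1)\le e\,E_a\ell_\sigma$. If $\ell_\sigma<1$, then $N_a=N_a'$. Markov's inequality now gives

$$P_a(N_a\ge y)\le6e\Delta^2\,(e\,E_bN_a+E_aN_b)+\frac ey\,E_bN_a .$$

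Average over ordered pairs $(a,b)$ and over $(H,\xi)$. Both $E_bN_a$ and $E_aN_b$ average to $\mathbb EN^-/(m-1)$. The claim follows from (P3) and $6e(e+1)<61$. ∎

### E. Regret decomposition

For $i\le H$, let $\sigma_{ij}\ge0$ be the first time at which all tasks preceding $(i,j)$ are done. Set $\chi_{ij}=1$ if $\sigma_{ij}\le T$ and at least one of $u_j,v_j$ has been visited $d_jk_i$ times by then. Otherwise set $\chi_{ij}=0$. Define

$$W=\underbrace{\frac12\sum_{i\le H}\sum_jd_j\,\xi_{ij}(1-\chi_{ij})}_{\text{cost of crossing}}+\underbrace{\frac B\Lambda\sum_jd_j(1-\xi_{Hj})\chi_{Hj}}_{\text{cost of sampling ahead}} .$$

Then $0\le W\le\Lambda I/2+B\le66B$.

Let $\mathcal R=\sum_t\Delta_{s_t}$. On $\{\tau\le T\}$ we have $\mathcal R\ge F+W+\Delta N^-$, by considering three disjoint sets of nodes.

- *Nodes outside $U$.* Suppose $\xi_{ij}=1$ and $\chi_{ij}=0$. The agent must visit both $u_j$ and $v_j$ after $\sigma_{ij}$ and by the time this task is done. It therefore takes at least $d_j$ steps outside $U$, each with gap at least $1/2$. These time intervals are disjoint for different tasks.
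- *Paired nodes.* Meeting the quotas $Q_j$ costs $F$. If $\xi_{Hj}=0$ and $\chi_{Hj}=1$, one node of pair $j$ exceeds its quota by at least $d_j(k_H-k_{H-1})$. This costs at least $g_Hd_j\delta k_{H-1}=d_jB/\Lambda$ more.
- *Nodes of $Z$.* These contribute at least $\Delta N^-$.

Put $V=\Delta N^-$ if $\tau\le T$, and $V=\mathcal R$ otherwise. Then

$$\mathcal R\ge(F+W)\mathbf 1_{\tau\le T}+V.$$

Every node other than $\theta$ has gap at least $\Delta$. So $V\ge\Delta(T-N_\theta)$ when $\tau>T$, and $V\ge\Delta N^-$ always. Lemma 3 and Markov's inequality give

$$\Pr(\tau>T)\le\Pr(N_\theta\ge T/2)+\Pr(V\ge\Delta T/2)\le\frac{69\,\mathbb EV}{K\rho}.\tag{4}$$

Combining (3) and (4) yields

$$\mathbb E\mathcal R\ge\mathbb EF+\mathbb E[W\mathbf 1_{\tau\le T}]+\tfrac12\mathbb EV.\tag{5}$$

### F. Crossing or sampling ahead

We claim that

$$\mathbb E\mathcal R\ge\mathbb EF+B/8.\tag{6}$$

By (5), we may assume $\mathbb EV\le B$. Then $\mathbb EN^-\le B/\Delta=\delta T/K$. Define the clean event

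$$\mathcal E=\{\tau\le T,\ N_\theta+N^-<\delta T\}.$$

Apply (4), Lemma 3 with $y=\delta T/2$, and Markov's inequality for $N^-$. This gives

$$\Pr(\mathcal E^c)\le\frac{69\delta+61\delta+8}{K}\le10^{-4}.$$

Let $P_0$ be the law of the experiment with the same prior and messages, but with Bernoulli$(1/2)$ rewards at all nodes of $Z$. Stop both experiments at $\tau\wedge T$ or at the $\lceil\delta T\rceil$-th visit to $Z$, whichever comes first. The relative entropy between the joint laws of $\omega$ and the stopped history is at most $4g_1^2\lceil\delta T\rceil$. By (P4) and Pinsker's inequality, their total variation distance is at most $10^{-4}$.

Both $\mathcal E$ and $W\mathbf 1_{\mathcal E}$ are determined by $\omega$ and this stopped history. Hence $P_0(\mathcal E^c)\le2\cdot10^{-4}$ and

$$\mathbb E[W\mathbf 1_{\mathcal E}]\ge E_0W-3\cdot10^{-4}\cdot66B.\tag{7}$$

It remains to bound $E_0W$. Given $H\ge i$, the messages received before time $\sigma_{ij}$ depend only on the counts and on the coins preceding $(i,j)$. The node visited at time $\sigma_{ij}$ is chosen before that step's message arrives. Under $P_0$, the reward distributions do not depend on $\omega$. Therefore

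$$P_0(\chi_{ij}=1\mid H=h,\ \xi_{ij})=\beta_{ij}\qquad\text{for all }h\ge i,$$

where $\beta_{ij}$ depends on neither $h$ nor $\xi_{ij}$. Since $B/(\Lambda I)=p$ and $1-p\ge1/2$,

$$E_0W=\sum_{i=1}^I\sum_jd_j\Big[\frac p2\cdot\frac{I-i+1}{I}(1-\beta_{ij})+p(1-p)\beta_{ij}\Big]\ge\frac{p\Lambda}2\sum_{i=1}^I\frac{I-i+1}I\ge\frac B4 .$$

Together with (5) and (7), this proves (6).

Finally, apply Lemma 2 with $R_1=\mathbb EF+1$ and $R_2=\mathbb EF+B/8$. By (3) and $\delta\ge64\epsilon$,

$$\Pi_G(T,\epsilon)\ge\frac B8-4\epsilon\rho-2\ge\frac B{16}-2\ge\frac B{32}.$$

Property (P1) completes the proof. ∎

## Appendix B: Proof of Theorem 2

**Part (i).** For $\epsilon>0$, inequality (2) with $\delta=\epsilon$ gives the bound $4Dn\log T/\epsilon$.

For the other bound, let $\mathcal A'$ run MOSS with probability $\delta$ and $\mathcal A$ otherwise. Then

$$(1+\delta)R(\mathcal A',\nu)\le R(\mathcal A,\nu)+98\,\delta\sqrt{nT}.$$

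Apply (2) to $\mathcal A'$ with $\delta=\min\{1,\sqrt{Dn\log T}/(nT)^{1/4}\}$.

**Part (ii).** Put $\gamma=n^{-3}$ and $U^*=\{s:\Delta_s<\gamma/3\}$. Throughout, $T$ is large in terms of $G$.

*A fallback algorithm.* Let the free algorithm $\mathcal M$ sample each node $O_G(\log T)$ times and then run MOSS on the nodes with empirical gap at most $\gamma/6$. By Hoeffding's inequality, with probability at least $1-1/T$, these nodes include an optimal one and lie in $U^*$. Thus $R(\mathcal M,\nu)\le50\sqrt{|U^*|T}$.

*Initialization.* The walker first tours the graph for $O_G(1)$ steps. It lets $U$ be the nonempty set of nodes with empirical gap at most $2\gamma/3$. Choose the tour long enough that, with probability at least $1-n^{-3}$,

$$U^*\subseteq U\quad\text{and}\quad\Delta_s\le\gamma\text{ for all }s\in U.\tag{8}$$

Condition on the tour, and set

$$M=M(U)+\frac1n,\qquad\delta=\max\Big\{\frac\epsilon2,\ \frac{\sqrt{M\log T}}{(|U|T)^{1/4}}\Big\}\le\frac12,\qquad X=\frac{M\log T}\delta .$$

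We have $X\le2\psi(M,|U|)\le4\Psi_G$. The last inequality is immediate if $M(U)\ge1$. If $M(U)=0$, it follows from $\psi(1/n,|U|)\le\psi(1,2)\le\Psi_G$, since $G$ has a non-adjacent pair.

*Replay.* If $\delta=\epsilon/2$, let $\mathcal A'=\mathcal A$. Otherwise, let $\mathcal A'$ run $\mathcal M$ with probability $2\delta$ and $\mathcal A$ with the remaining probability. In the second case $\delta\sqrt{|U|T}=X$. So in both cases

$$(1+2\delta)R(\mathcal A',\nu)\le(1+\epsilon)R(\mathcal A,\nu)+200X\sqrt{|U^*|/|U|}.\tag{9}$$

Run Replay$(\mathcal A',\delta)$ for the remaining time, with one change: a trip between two nodes of $U$ follows a simple path attaining $d_U$. By Lemma 1, the tour and the queued samples cost at most $(1+\delta)R(\mathcal A',\nu)+O_G(1/\delta)$. It remains to bound the cost of intermediate nodes. Put $r=4\log T/\delta$ and first assume (8).

*Trips within $U$.* Apart from the first trip, the trips between distinct nodes of $U$ form a multigraph of degree at most $2r$. Greedy edge coloring splits it into at most $4r$ matchings. These trips therefore take at most $4rM(U)$ steps outside $U$. Their intermediate steps inside $U$ cost at most $nr\cdot n\gamma=r/n$. The total is at most $16X$.

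*Other trips.* There are at most $1+2\sum_{s\notin U}r_s$ of these, each costing at most $n$. Use (1) and the inequality $4n\log(1+x)\le\gamma x/3+O_G(1)$. For $s\notin U$, this gives

$$2nr_s\le\delta\Delta_sN_s+O_G(1/\delta).$$

Their expected cost is thus at most $\delta R(\mathcal A',\nu)+O_G(1/\delta)$.

Since $X\ge\log T/(n\delta)$, the $O_G(1/\delta)$ terms sum to at most $X$ for large $T$. By (9), the conditional regret under (8) exceeds $(1+\epsilon)R(\mathcal A,\nu)$ by $O(X)=O(\Psi_G)$.

If (8) fails, travel costs at most $n^2r\le4n^3X$, and the last term of (9) is at most $200\sqrt n\,X$. This case has probability at most $n^{-3}$, so it also contributes $O(\Psi_G)$. ∎

## Appendix C: Proof of Theorem 3

Choose $u,v$ at distance $D$, and put $a=1/(4\sqrt T)$. For $\zeta\in\{+1,-1\}$, let $\nu_\zeta$ have mean $1/2+\zeta a$ at $u$, mean $1/2-\zeta a$ at $v$, and mean zero elsewhere. Draw $\zeta$ uniformly.

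Given $\zeta$, let $X_t\in\{\pm1\}$ be i.i.d. with $\Pr(X_t=1)=1/2+\zeta a$. Realize the reward at time $t$ as $(1+X_t)/2$ at $u$ and $(1-X_t)/2$ at $v$. We may reveal $X_t$ to the walker wherever it stands. Put $Y_t=\sum_{i\le t}X_i$ and $\lambda=\operatorname{artanh}(2a)\ge2a$. The posterior mean of $\zeta$ after step $t$ is $\tanh(\lambda Y_t)$.

The free algorithm chooses $u$ if $Y_{t-1}>0$ and $v$ if $Y_{t-1}<0$, breaking ties uniformly. It observes every $X_t$, and by symmetry it has the same regret on both instances. Relative to it, the walker's conditional expected excess regret at step $t$ is:

- zero at the favored node;
- $2a\tanh(\lambda|Y_{t-1}|)$ at the other node of the pair;
- at least $1/2$ elsewhere.

Let $h=\lceil(DT)^{1/3}\rceil$. For large $C$, the condition $T\ge CD^2$ makes $h$ large and gives $4h^2\le T$. Divide time into blocks of $4h^2$ steps. There are at least $T/(8h^2)$ complete blocks. Call a block *active* if it contains $h^2$ steps with $Y_{t-1}\ge h$ and $h^2$ steps with $Y_{t-1}\le-h$.

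The excess terms in an active block sum to at least $D/8$. If the walker visits both $u$ and $v$ in the block, it pays at least $(D-1)/2$. If it misses one of them, then on each of $h^2$ steps it pays at least

$$\min\{1/2,\ 2a\tanh(\lambda h)\}\ge2a^2h=\frac h{8T}.$$

These terms sum to at least $h^3/(8T)\ge D/8$.

For a simple symmetric random walk, the position at the start of any block lies in $[-h,h]$ with probability at least $ch/\sqrt T$, by the local central limit theorem. Independently, consider its displacement from that position. By Donsker's theorem, with probability at least $c$, this displacement stays above $2h$ throughout the second quarter of the block and below $-2h$ throughout the fourth. So the block is active with probability $\Omega(h/\sqrt T)$.

The actual law of $Y$, averaged over $\zeta$, has density

$$(1-4a^2)^{T/2}\cosh(\lambda Y_T)\ge1-2a^2T=7/8$$

with respect to the symmetric walk. The same estimate therefore holds for $Y$. All excess terms are nonnegative, so summing over blocks gives average excess regret

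$$\Omega\Big(\frac T{h^2}\cdot\frac h{\sqrt T}\cdot D\Big)=\Omega\big(D^{2/3}T^{1/6}\big).$$

The larger of the walker's two regrets is at least their average, which proves the theorem. ∎
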